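# The $(\log D)^r$ Accuracy Law for Rate-limited Distributed Differentiators via Noisy Relative Position Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Followers estimate their position relative to a leader, and its first $r-1$ derivatives, from relative position measurements with noise at most $\epsilon$. The $r$-th derivative of the signal is bounded by $l$, and that of the estimate must be bounded by $(1+\mu)l$. For every $r\ge2$, every $0<\mu\le1$ and every fixed connected measurement graph of depth $D\ge256$, we prove that the best worst-case steady-state error across an edge is
$$\Theta\big(\epsilon(\ln D)^r/\mu^{r-1}\big),$$
with constants depending only on $r$. The lower bound holds even for centralized algorithms. The upper bound is attained by a sampled-data algorithm in which neighbors exchange $O(\log D)$ numbers at a time. It needs a common clock, knowledge of $\epsilon,l,D$, and two-way exchanges whose delay $\tau$ satisfies $l\tau^rD^{r-1}\le\epsilon$. With instantaneous, unrestricted communication, $\epsilon$ need not be known, and the estimates become exact in finite time when there is no noise. The same law governs consensus control of $r$-th order integrators with bounded inputs.

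## I. Introduction

A differentiator recovers the derivatives of a measured signal in real time. Levant's sliding mode differentiators do so exactly without noise, and with the best order of accuracy under bounded noise [1], [2]. For a single sensor, optimal worst-case accuracy has since been combined with exactness [3], [4].

Chen, Du and Li [5] carried exact differentiation over to directed networks. Their distributed finite-time differentiator needs only relative positions, and its dual is a continuous consensus controller. Arbitrary orders were treated in [6], [7], and a Lyapunov framework was given in [8]. Noise and sampling were analyzed in [7] for a fixed undirected graph. These works do not determine the best possible accuracy as the network grows.

For a large formation this question is decisive. Sensor errors add up along paths, so an agent $D$ hops from the leader cannot locate itself better than $\epsilon D$. The error between *neighbors* may still be small, and that error determines the spacing. However, an estimate that a vehicle must follow cannot react to noise arbitrarily fast.

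Scaling limits for linear feedback under stochastic disturbances are known [9]. The closest worst-case results concern gradient clock synchronization, the first-order analogue of our problem. Fan and Lynch [10] showed that the neighbor error must grow with $D$. Lenzen, Locher and Wattenhofer [11] found the order $\Theta(\log D)$ for fixed rate bounds; see also [12], [13]. There the constraint is on the first derivative of the output. We know of no corresponding sharp law when the constraint is on a higher derivative.

This paper makes three contributions, all for $r\ge2$. First, it constructs a distributed differentiator with neighbor error $O(\epsilon(\ln D)^r/\mu^{r-1})$ when $\mu\le1$ and communication is fast enough (Theorem 1). Under ideal communication it can also be made finite-time exact (Theorem 3). Second, it proves a matching lower bound on every graph of depth at least 256 (Theorem 2). Each additional integrator therefore costs one more factor $(\ln D)/\mu$. Third, it transfers both bounds to consensus control (Theorem 4).

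*Notations:*

1. $C$ denotes positive constants that depend only on $r$.
2. $\nabla\pi_k=\pi_k-\pi_{k-1}$.
3. $\mathrm{sat}_c$ is the projection onto $[-c,c]$.
4. A bound on $g^{(r)}$ means that $g^{(r-1)}$ is Lipschitz with that constant.

## II. Necessary preparation

### A. Graph theory

Node $0$ is the leader and $1,\dots,n$ are the followers. Two nodes form an edge, written $v\sim w$, if at least one of them measures their relative position. Sensing may thus be directed.

A *walk* is a sequence of adjacent nodes in which the leader occurs only as an endpoint. Let $\rho(v,w)\le\infty$ be the least number of edges in a walk from $v$ to $w$. Then $\rho(i,w)\le\rho(i,v)+\rho(v,w)$ for every follower $v$. The *depth* is $D=\max_v\rho(v,0)$. For a function $c$ on the nodes, put
$$\|c\|_E=\max_{v\sim w}|c_v-c_w|.$$

### B. Some useful lemmas

**Lemma 1** (Landau–Kolmogorov, see [14]). If $g$ and $g^{(r)}$ are bounded on a half-line, then $\|g^{(j)}\|_\infty\le C\|g\|_\infty^{1-j/r}\|g^{(r)}\|_\infty^{j/r}$ for $0<j<r$.

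**Lemma 2** [15]. For every $c>0$ there is a locally Lipschitz $\chi$ with $|\chi|\le c$ such that the origin of $\zeta^{(r)}=\chi(\zeta,\dots,\zeta^{(r-1)})$ is globally asymptotically stable.

**Lemma 3** [16]. Let $B$ be the cardinal B-spline of degree $r$, supported on $[0,r+1]$.

1. Its integer translates are linearly independent. For $0\le j\le r$, the $j$-th derivative of $\sum_k\pi_kB(t-k)$ is a convex combination of the $\nabla^j\pi_k$ with $t-r-1<k\le t$.
2. $B(t/2)=2^{-r}\sum_{j=0}^{r+1}\binom{r+1}{j}B(t-j)$.
3. The map $P\mapsto\sum_kP(k)B(\cdot-k)$ is a bijection of the polynomials of degree less than $r$.

By part 3 and Lagrange interpolation, there are $\gamma_1,\dots,\gamma_r$ such that all these polynomials satisfy
$$P(t)=\sum_k\Big(\sum_{j=1}^r\gamma_jP(k-j)\Big)B(t-k).\tag{1}$$

**Lemma 4** [17]. If a locally square-integrable martingale satisfies $\int_0^\infty(1+t)^{-2}d\langle M\rangle_t<\infty$ almost surely, then $M_t/t\to0$ almost surely.

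**Lemma 5** (Sibuya's distribution [18]). For $0<\alpha\le1$, write $1-(1-\zeta)^\alpha=\sum_{k\ge1}\omega_k\zeta^k$. Then $\sum_k\omega_k=1$ and $\omega_k\ge\alpha(1-\alpha)k^{-1-\alpha}\ge0$.

**Proof:** The binomial series gives $\omega_k=\frac\alpha k\prod_{1\le j<k}(1-\alpha/j)$. Use $1-\alpha/j\ge(1-1/j)^\alpha$ for $j\ge2$. For the sum, let $\zeta\uparrow1$. ∎

The next lemma is a Bellman–Ford computation that extracts a node function from noisy edge data.

**Lemma 6.** Let $\lambda>0$ and $0<A\le\infty$. Suppose that $c_0=0$, that $|c_v-c_w|\le\lambda\rho(v,w)+A$ for all $v,w$, and that $|g_{vw}-(c_v-c_w)|\le\lambda$ whenever $v\sim w$. Keep $\pi_0=0$, start the followers at $\pi_v=A$, and iterate
$$\pi_v\leftarrow\min\Big\{A,\ \min_{w\sim v}(\pi_w+g_{vw}+3\lambda)\Big\}.\tag{2}$$

- If $A<\infty$, the iteration is stationary after $2A/\lambda$ rounds, and $|\pi_v|\le A$.
- If $A=\infty$, it is stationary after $2D$ rounds, and $|\pi_v-c_v|\le4\lambda D$.

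In both cases $\|\pi-c\|_E\le4\lambda$.

**Proof:** Let the cost of a walk be the sum of $g+3\lambda$ along it, plus $A$ if it ends at a follower. After $k$ rounds, $\pi_v$ is the least cost of a walk from $v$ with at most $k$ edges. For an $m$-edge walk from $v$ to $w$, the sum lies in $c_v-c_w+[2m\lambda,4m\lambda]$.

If $A<\infty$, the cost is at least $m\lambda-A$, while the empty walk costs $A$. Hence only $m\le2A/\lambda$ matters, and $|\pi_v|\le A$. If $A=\infty$, only walks to the leader matter. Comparison with a shortest one gives $m\le2D$ and $0\le\pi_v-c_v\le4\lambda D$.

Stationarity gives $\pi_v\le\pi_w+g_{vw}+3\lambda$ for followers $v$. This also holds for $v=0$, since the right side is then the cost of a walk from the leader, which is nonnegative by the hypothesis on $c$. Thus $(\pi-c)_v-(\pi-c)_w\le4\lambda$ on every oriented edge. ∎

## III. Motivations

Let $x_v$ be the position of agent $v$ relative to the leader, so $x_0=0$. Each edge supplies
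$$y_{vw}=x_v-x_w+\nu_{vw}=-y_{wv},$$
where $\nu_{vw}$ is noise.

**Definition 1 (Distributed finite-time differentiator [5], [6]).** This is an algorithm by which every follower obtains $x_v,\dots,x_v^{(r-1)}$ exactly after a finite time, whenever $|x_v^{(r)}|\le l$ and $\nu=0$.

**Definition 2 (Rate-limited differentiator with margin $\mu$).** This is a causal map from $y$ to estimates $p_v$, measurable on right-continuous records, such that $p_0=0$ and
$$|p_v^{(r)}|\le(1+\mu)l.$$
The estimate of $x_v^{(j)}$ is $p_v^{(j)}$, and the error is $e=x-p$.

**Similarity.** Both use only relative positions and a bound on the $r$-th derivative.

**Difference.** Definition 1 says nothing about the response to noise. Definition 2 requires the estimates to form a trajectory that an actuator can execute, whatever the noise does. The algorithm of [5] is not of this kind, since its velocity estimate is not the derivative of its position estimate. Section V shows that Definition 2 is exactly the requirement imposed by bounded control.

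## IV. Rate-limited distributed differentiator

### A. Problem statement

Throughout, $r\ge2$ and $l,\mu>0$.

**Assumption 1.** The graph is fixed and connected.

**Assumption 2.** For all $t\ge0$, $|x_v^{(r)}|\le l$ and $|\nu_{vw}|\le\epsilon$. Initial values are arbitrary.

The quantity to be minimized is
$$\mathcal E=\sup_{x,\nu}\ \limsup_{t\to\infty}\|e(t)\|_E,$$
where the supremum is over all signals satisfying Assumption 2. The following assumption is used only for upper bounds.

**Assumption 3.** The followers share a clock and know $l,\epsilon,D,\tau$. Adjacent followers can exchange messages in both directions within time $\tau\ge0$. The leader neither computes nor communicates.

On a strongly connected follower digraph with instantaneous links, as in [5], reverse messages can be relayed, so that $\tau=0$.

### B. Design of the differentiator via relative position information

Put $\bar\epsilon=\epsilon+l\tau^rD^{r-1}$ and assume $\bar\epsilon>0$. Take $(9\cdot2^{r-1})^r\bar\epsilon$ as the unit of length, and choose the unit of time so that $l=1$. Then $|\nu_{vw}|\le1$.

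Let $T_s=2^s$ for $s=0,\dots,N$, where $N\ge0$ is the least integer with $T_N^r\ge D$. Since $T_N<2D^{1/r}$, the choice of units gives
$$9T_s^r\,\tau\le T_s.\tag{3}$$

The algorithm has three stages. The first tracks the highest derivative, the second removes the remaining drift with a small additional effort, and the third enforces the rate limit during transients.

**Stage 1.** Follower $v$ integrates $a_v^{(r)}\in\{0,\pm\kappa\}$, where $\kappa=1+\min\{1,\mu/2\}$. Put $a_0=0$. At integer times neighbors form $\hat z_{vw}=y_{vw}-a_v+a_w$; samples before time $0$ are set to zero. Define
$$\alpha_s=2^{r+3}T_s,\qquad\beta_s=2^{r-1}T_s^{1-r},\qquad R_s=\frac{\alpha_s}{2\beta_s}=8T_s^r.$$
At time $kT_s$, level $s$ forms
$$g_{vw}=T_s^{1-r}\sum_{j=0}^{r-1}(-1)^j\binom{r-1}{j}\hat z_{vw}((k-j)T_s).$$
Starting from zero and keeping $P_0^\pm=0$, it performs $R_s$ rounds of
$$P_v^\pm\leftarrow\max\Big\{0,\ \max_{w\sim v}(P_w^\pm\pm g_{vw}-25\beta_s)\Big\}.$$
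Thus $P_v^\pm$ is the largest sum of $\pm g-25\beta_s$ along a walk from $v$ with at most $R_s$ edges.

During $[(k+1)T_s,(k+2)T_s)$, agent $v$ holds the *flag* $\pm$ at level $s$ if $P_v^\pm>\alpha_s$. It sets $a_v^{(r)}=\pm\kappa$ according to the flag at its lowest flagged level. It chooses $+$ in a tie, and $0$ if it holds no flag. These flags, and the potentials used to analyze them, adapt the level technique of [11], [12].

**Stage 2.** With a constant $C_1=C_1(r)$ fixed in the proof, put
$$L=\lceil2^{r+5}C_1(N+1)/\mu\rceil,\qquad\lambda=C_1L^{r-1},\qquad H_s=LT_s.$$
For a function $\phi$ of time, define
$$q_{s,k}(\phi)=\sum_{j=1}^r\gamma_j\phi((k-j)H_s),\qquad B_{s,k}(t)=B(t/H_s-k),\qquad Q_s\phi=\sum_kq_{s,k}(\phi)B_{s,k}.$$
Let $c_{N,k}=q_{N,k}$, and for $s<N$ let
$$c_{s,k}=q_{s,k}-2^{-r}\sum_i\binom{r+1}{k-2i}q_{s+1,i}.$$
By Lemma 3, $Q_s\phi-Q_{s+1}\phi=\sum_kc_{s,k}(\phi)B_{s,k}$ for $s<N$. Hence
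$$Q_\sigma\phi=\sum_{s=\sigma}^N\sum_kc_{s,k}(\phi)B_{s,k}.\tag{4}$$

For each $(s,k)$ the agents run (2) on the data $g_{vw}=c_{s,k}(\hat z_{vw})$. They use $A=\lambda T_s^r$ and $2T_s^r$ rounds if $s<N$, and $A=\infty$ and $2D$ rounds if $s=N$. Call the result $\pi_{s,k}$, and set
$$b_v=\sum_{s=0}^N\sum_k\pi_{s,k,v}B_{s,k}.$$

**Stage 3.** Take $\chi$ from Lemma 2 with $|\chi|\le\mu/4$. The output is
$$p_v=a_v+\tilde b_v,\qquad \tilde b_v^{(r)}=\mathrm{sat}_{\mu/4}(b_v^{(r)})+\chi\big(\tilde b_v-b_v,\dots,(\tilde b_v-b_v)^{(r-1)}\big).$$

**Theorem 1.** Let Assumptions 1–3 hold with $\bar\epsilon>0$, and put $J=1+\ln(2D)/\mu$. Stages 1–3 form a rate-limited differentiator with margin $\mu$, with $O(\ln 2D)$ numbers in transit between two neighbors at any time. From every initial state, after a finite time and in the original units,
$$\|e\|_E\le C\,\bar\epsilon\,J^{r-1}\ln(2D),\tag{5}$$
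and for all nodes $v,w$ and $1\le j<r$,
$$|e_v^{(j)}-e_w^{(j)}|\le C\,J^{r-1-j}\big(\bar\epsilon\rho(v,w)\big)^{1-j/r}l^{j/r}.\tag{6}$$

**Proof:** We have $|p_v^{(r)}|\le\kappa+\mu/2\le1+\mu$. Including the exchange of samples, each computation at level $s$ takes at most $9T_s^r$ rounds, hence time at most $T_s$ by (3). So the flags are ready when needed. The same holds for $\pi_{s,k}$, since it uses samples up to $(k-1)H_s$ and $B_{s,k}$ vanishes before $kH_s$. At most three scalar iterations per level are active at once.

*Step 1: the highest derivative.* Put $z=x-a$ and $h=z^{(r-1)}$, so $|\dot h_v|\le3$. The noise-free part of $g_{vw}$ in Stage 1 is an average of $h_v-h_w$ over $[(k-r+1)T_s,kT_s]$, with the same weight on every edge. Its noise is at most $\beta_s$. Since $6(r+1)T_s\le\alpha_s$, every $m$-edge walk from $v$ to $w$ satisfies
$$\Big|\sum g-(h_v(t)-h_w(t))\Big|\le m\beta_s+\alpha_s\tag{7}$$
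at all times $t$ at which these data are in use, once the samples before time $0$ have left the computation.

Define
$$F_s(v,w)=h_v-h_w-24\beta_s\rho(v,w).$$
Consider one of three families of pairs: all $(v,0)$, all $(0,w)$, or all $(v,w)$. Suppose that $(v,w)$ maximizes $F_s$ over the family at time $t$, with
$$F_s(v,w)>3\alpha_s,\qquad\rho(v,w)\le R_s.\tag{8}$$

If $v$ is a follower, maximality and the triangle inequality give $h_i-h_v\le24\beta_s\rho(i,v)$ for all $i$. For $s'\le s$ we have $\beta_{s'}\ge\beta_s$, so (7) gives $P_v^-\le\alpha_{s'}$ at level $s'$. At level $s$, a shortest walk to $w$ gives
$$P_v^+\ge F_s(v,w)-2\beta_sR_s-\alpha_s>\alpha_s.$$
Therefore $a_v^{(r)}=\kappa$. Symmetrically, $a_w^{(r)}=-\kappa$ if $w$ is a follower. At least one of them is a follower, so $\dot h_v-\dot h_w\le-(\kappa-1)$.

A maximum of finitely many Lipschitz functions has, almost everywhere, the derivative of any active member. Consequently, if all pairs of a family with $F_s>0$ eventually satisfy $\rho\le R_s$, then eventually $F_s\le3\alpha_s$ on that family.

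This applies to the first two families at level $N$, since $D\le R_N$. It gives $|h_v|\le24\beta_ND+3\alpha_N$. From then on, any pair with $F_N>0$ has $\rho<2D+R_N/2\le R_N$. Thus eventually $F_N\le3\alpha_N$ on all pairs.

Next suppose $F_{s+1}\le3\alpha_{s+1}=6\alpha_s$ on all pairs. Since $r\ge2$, we have $\beta_{s+1}\le\beta_s/2$. Then $F_s>0$ implies $12\beta_s\rho<6\alpha_s$, that is, $\rho<R_s$. Downward induction shows that, after a finite time,
$$|h_v-h_w|\le CT_s^{1-r}\big(\rho(v,w)+T_s^r\big)\quad\text{for all }v,w,s.\tag{9}$$
All times below are taken large enough for (9) to hold on the windows involved.

*Step 2: the effort of Stage 2.* Consider the expressions
$$c_{s,k}(\phi)\ \ (s<N),\qquad\nabla^rc_{s,k}(\phi)\ \ (s=N),\qquad H_s^j(\phi-Q_s\phi)^{(j)}(t)\ \ (0\le j<r).$$
By (1) and Lemma 3, each vanishes on polynomials of degree less than $r$. Each involves only a window of length $CH_s$. Subtracting a Taylor polynomial of degree $r-2$ bounds each by $CH_s^{r-1}\sup|\phi^{(r-1)}|$ over that window.

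Take $\phi=z_v-z_w$ and use (9). For $C_1=C_1(r)$ large enough, each expression is at most
$$\lambda\big(\rho(v,w)+T_s^r\big)\tag{10}$$
in absolute value. Enlarge $C_1$ so that also $|c_{s,k}(\nu_{vw})|\le C_1\le\lambda$. Lemma 6 then applies with $c=c_{s,k}(z)$ and gives
$$\|\pi_{s,k}-c_{s,k}(z)\|_E\le4\lambda.\tag{11}$$

For $s<N$ it also gives $|\pi_{s,k,v}|\le\lambda T_s^r$. For $s=N$, it combines with (10) at $w=0$ to give
$$|\nabla^r\pi_{N,k,v}|\le2^r\cdot4\lambda D+\lambda(D+T_N^r)\le2^{r+3}\lambda T_N^r.$$
By Lemma 3,
$$|b_v^{(r)}|\le\sum_{s=0}^N\frac{2^{r+3}\lambda T_s^r}{H_s^r}=\frac{2^{r+3}C_1(N+1)}{L}\le\frac\mu4.$$
The saturation in Stage 3 is thus eventually inactive. By Lemma 2, $\tilde b-b$ and its first $r-1$ derivatives tend to zero. It remains to bound $z-b$.

*Step 3: the error.* Let $1\le\rho=\rho(v,w)\le D$, and let $\sigma$ be the least level with $T_\sigma^r\ge\rho$. By (4),
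$$z-b=(z-Q_\sigma z)+\sum_{s\ge\sigma}\sum_k\big(c_{s,k}(z)-\pi_{s,k}\big)B_{s,k}-\sum_{s<\sigma}\sum_k\pi_{s,k}B_{s,k}.$$
Apply (10), (11) and the bound on $\pi_{s,k}$ to the three terms. For $0\le j<r$,
$$|(z-b)_v^{(j)}-(z-b)_w^{(j)}|\le C\lambda L^{-j}\Big(T_\sigma^{r-j}+\rho\sum_{s=\sigma}^NT_s^{-j}+\sum_{s<\sigma}T_s^{r-j}\Big).$$
For $j=0$ and $\rho=1$, this is at most $CL^{r-1}(N+1)$. For $j\ge1$ both sums are geometric, and it is at most $CL^{r-1-j}\rho^{1-j/r}$. If $\rho(v,w)>D$, compare each node with the leader. Since $L\le CJ$ and $N+1\le C\ln(2D)$, restoring the units gives (5) and (6). ∎

**Remark 1.** For $j=r-1$, the bound (6) contains neither $\mu$ nor a logarithm, and with $w=0$ it has the optimal order. Indeed, put $d=\rho(v,0)$ and choose $\Omega$ with $\epsilon d\,\Omega^r=l$. Both signals $x_i=\pm\epsilon\min\{\rho(i,0),d\}\sin\Omega t$ can produce $y=0$, so no algorithm beats $(\epsilon d)^{1-j/r}l^{j/r}$. In the setting $r=2$, $\tau=0$ of [5], every agent thus obtains its relative velocity with the optimal error order $\sqrt{\epsilon ld}$.

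**Remark 2.** Some condition on $\tau$ is needed. Suppose $x_v^{(r)}$ switches to $l$, or to $-l$, at all followers at once. Only the leader's edges distinguish the two cases. If each hop takes time $\tau$, an agent at depth $D$ stays uninformed for time $(D-1)\tau$. In one case some edge error then reaches $l\tau^r(D-1)^r/(r!D)$.

### C. Optimality of the design

**Theorem 2.** Let Assumptions 1 and 2 hold with $\epsilon>0$, $D\ge256$ and $0<\mu\le\max\{1,\ln D/(512r)\}$. Every rate-limited differentiator with margin $\mu$, even a centralized one, satisfies
$$\mathcal E\ge(512r)^{-r}\,\frac{\epsilon(\ln D)^r}{\mu^{r-1}}.\tag{12}$$
Hence (5) is optimal in this range, up to a factor depending only on $r$, whenever $l\tau^rD^{r-1}\le\epsilon$.

Hiding a perturbation behind measurement errors is familiar from [10], [11]. Here the perturbations are placed at the landing points of a random walk whose generator is an $r$-th root of the edge difference. Relations between stable processes and higher-order equations are classical; see [19].

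**Proof:** Choose units with $l=\epsilon=1$, and assume $\mathcal E<\infty$. The constant signals $x_v=\pm\rho(v,0)$ can both produce $y=0$, so $\mathcal E\ge1$. Fix $0<\theta\le1/8$.

*Step 1: a random admissible signal.* Take $\omega_k$ from Lemma 5 with $\alpha=1/r$. Let $X_t$ be a right-continuous integer process that starts uniformly in $\{0,\dots,2D-1\}$ and, independently, jumps by $+k$ at rate $\theta\omega_k$. Fold the integers onto the depths $\{0,\dots,D\}$ by $\varphi(m)=\operatorname{dist}(m,2D\mathbb Z)$.

For a jump of size $k$ at time $t_0$, put $t_1=t_0-k^{1/r}$ and $j_0=X_{t_0}\bmod2D$. Call the jump *good* if
$$4\le k\le D/4,\qquad D/2\le j_0\le D,\qquad t_1\ge0,\qquad X_{t_0-}-X_{t_1}<k/4.\tag{13}$$
Attach to it the window $[t_1,t_0)$ and the tent
$$\psi(j)=\max\{0,\,1-2|j-j_0|/k\},\qquad 0\le j\le D.$$
Note that $\psi(0)=0$.

During the window, $\varphi(X_t)\in(j_0-5k/4,\,j_0-k]$, where $\psi$ vanishes. If the window of an earlier good jump meets this window, that jump occurs in $(t_1,t_0)$. It then has size less than $k/4$ and lands at depth at most $j_0-k$. So the tents of simultaneously open windows have disjoint supports.

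Define $\eta(t,j)$ by zero initial data and
$$\partial_t^r\eta(t,j)=\mathbf 1\{j=\varphi(X_t)\ne0\}+\sum_{\rm good}\mathbf 1_{[t_1,t_0)}(t)\,\psi(j).$$
The right side lies in $[0,1]$, so $x_v(t)=\eta(t,\rho(v,0))$ is admissible. Put
$$\tilde\eta(t,j)=\eta(t,j)-\sum_{\rm good}\mathbf 1_{[t_1,t_0)}(t)\frac{(t-t_1)^r}{r!}\psi(j),\tag{14}$$
and let the sensors report $y_{vw}=\tilde\eta(t,\rho(v,0))-\tilde\eta(t,\rho(w,0))$.

Each subtracted term is nonnegative and has slope at most $(k/r!)(2/k)\le1$ in $j$. By disjointness their sum equals their maximum, which also has slope at most $1$. Thus $|\nu_{vw}|\le1$.

A good jump contributes nothing to $\tilde\eta$ before it occurs. Hence $\tilde\eta$, $y$ and $p$ are adapted to $X$, although the true signal $x$ is not.

*Step 2: a balance identity.* Fix a shortest walk $v_0=0,v_1,\dots,v_D$ to a node of depth $D$. For $m\in\mathbb Z$, put
$$\tilde e(t,m)=\tilde\eta(t,\varphi(m))-p_{v_{\varphi(m)}}(t).$$
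Let $\mathsf S$ be the shift $m\mapsto m+1$, and let
$$\Lambda=I-\sum_k\omega_k\mathsf S^k=(I-\mathsf S)^{1/r}.$$
The generator of $X$ is $-\theta\Lambda$, and $\Lambda^r=I-\mathsf S$. By Lemma 5, for $1\le j\le r$ the operator $\Lambda^j$ is the identity minus an average of shifts. So $\Lambda^j\phi\ge0$ at every maximum point of $\phi$.

Define
$$W(t,\cdot)=\sum_{j=0}^{r-1}(\theta\Lambda)^j\,\partial_t^{r-1-j}\tilde e(t,\cdot),$$
using right derivatives. Between jumps the sum telescopes:
$$(\partial_t-\theta\Lambda)W=\partial_t^r\tilde e-\theta^r(I-\mathsf S)\tilde e.\tag{15}$$
At $m=X_t$, the first term on the right is at least $1-(1+\mu)=-\mu$; at the leader it is zero. Also $|(I-\mathsf S)\tilde e|\le\|e\|_E+1$.

The function $W(\cdot,m)$ is continuous except at good jumps. At a good jump, $\partial_t^i\tilde e$ increases by
$$\frac{k^{(r-i)/r}}{(r-i)!}\,\psi\circ\varphi,\qquad0\le i<r.$$
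The function $\psi\circ\varphi$ attains its maximum $1$ at $X_{t_0}$. Therefore
$$W(t_0,X_{t_0})-W(t_0-,X_{t_0})\ge k^{1/r}.\tag{16}$$

Let $G_t$ be the sum of $k^{1/r}$ over the good jumps up to time $t$. Since $W(t-,\cdot)$ is predictable and locally bounded,
$$M_t=\sum_{t'\le t}\big[W(t'-,X_{t'})-W(t'-,X_{t'-})\big]+\theta\int_0^t(\Lambda W)(t',X_{t'})\,dt'$$
is a locally square-integrable martingale. Combining (15) and (16) gives
$$W(t,X_t)-W(0,X_0)\ge G_t+M_t-\mu t-\theta^r\int_0^t(\|e\|_E+1)\,dt'.\tag{17}$$

On each sample path $e$ is bounded, because $e_0=0$ and $\mathcal E<\infty$. By Lemma 1 its first $r-1$ derivatives are bounded. The correction in (14) and its first $r-1$ derivatives are bounded too. Thus $W$ and $d\langle M\rangle_t/dt$ are bounded on each path, and Lemma 4 gives $M_t/t\to0$. From (17),
$$\limsup_{t\to\infty}G_t/t\le\mu+\theta^r(\mathcal E+1)\quad\text{almost surely}.\tag{18}$$

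*Step 3: the mean of $G_t$.* The increment $Y$ of $X$ over a time $k^{1/r}$ satisfies $\mathbb E\zeta^Y=\exp(-\theta k^{1/r}(1-\zeta)^{1/r})$. With $\zeta=1-4/k$, Markov's inequality gives
$$\mathbb P(Y\ge k/4)\le\frac{1-\mathbb E\zeta^Y}{1-\zeta^{k/4}}\le2\theta\,4^{1/r}\le\frac12.$$
The landing point modulo $2D$ is uniform and independent of the increments, so it satisfies (13) with probability at least $1/4$.

Hence, for $4\le k\le D/4$ and after time $k^{1/r}$, good jumps of size $k$ have mean rate at least $\theta\omega_k/8$. Since $\omega_k\ge k^{-1-1/r}/(2r)$,
$$\liminf_{t\to\infty}\frac{\mathbb EG_t}t\ge\frac\theta{16r}\sum_{4\le k\le D/4}\frac1k\ge\frac{\theta\ln(D/16)}{16r}\ge\frac{\theta\ln D}{32r}.$$
Moreover $G_t$ is at most $D$ times a Poisson count, so the variables $G_t/t$, $t\ge1$, are uniformly integrable. The reverse Fatou lemma and (18) yield
$$\frac{\theta\ln D}{32r}\le\mu+\theta^r(\mathcal E+1).\tag{19}$$

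If $\mu\le\ln D/(512r)$, take $\theta=64r\mu/\ln D\le1/8$. Then $2\mathcal E\ge\mathcal E+1\ge\mu\theta^{-r}$, which implies (12). Otherwise $\ln D/(512r)<\mu\le1$. The right side of (12) is then less than $1$, and $\mathcal E\ge1$ suffices. ∎

**Remark 3.** The $j$-th time derivative of the correction in (14) has slope at most $2$. So Theorem 2 remains true if every edge also measures the relative derivatives of orders $1\le j<r$, with errors up to $2\epsilon^{1-j/r}l^{j/r}$.

### D. Finite-time exactness without knowledge of the noise

Optimal accuracy is compatible with Definition 1. The following existence result uses the idea of estimating the noise bound from the data, as in [3].

**Theorem 3.** Let Assumptions 1–3 hold with $\tau=0$ and unrestricted messages, except that $\epsilon$ is unknown. There is a single rate-limited differentiator with margin $\mu$ that, for every $\epsilon\ge0$, satisfies (5) and (6) with $\bar\epsilon=\epsilon$ after a finite time. In particular, it is exact in finite time when $\epsilon=0$.

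**Proof:** Treat each connected component of followers separately. All its agents can hold its entire record. Let $\hat\epsilon(t)$ be the least noise bound with which some admissible signal $x'$ explains the record on $[0,t)$. It is nondecreasing and at most $\epsilon$. By the Arzelà–Ascoli theorem the minimum is attained and is left-continuous in $t$, and one signal $x'$ explains the whole record with noise bound $\lim_{t\to\infty}\hat\epsilon(t)$.

Keep $p=0$ on $[0,1]$. After that, while $\hat\epsilon(t)=0$, the record determines $x'$ on $[0,t]$, and we output $p=x'-\zeta$. Here $\zeta$ matches $x'$ to order $r-1$ at time $1$, satisfies $|\zeta^{(r)}|\le\mu l$, and vanishes after a finite time. Hermite interpolation on a long enough interval provides it.

Once $\hat\epsilon$ is positive, set $p^{(r)}=0$ until the next integer time. At that and each later integer time, round $\hat\epsilon$ up to a power of two. Whenever a new value appears, restart Stages 1–3 with it as the noise bound, initializing $a$ at the current state of $p$ and $\tilde b$ at zero. There are finitely many restarts.

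If $\hat\epsilon\equiv0$, then eventually $p=x'$. Otherwise Theorem 1 applies to the last run and to $x'$, with a noise bound below $2\epsilon$. In both cases $\|x-x'\|_E\le2\epsilon$, and Lemma 1 bounds the derivatives of $(x-x')_v-(x-x')_w$ by $C(\epsilon\rho(v,w))^{1-j/r}l^{j/r}$. The triangle inequality completes the proof. ∎

## V. Design of a bounded consensus controller for leader-follower systems

Let the leader's output be $\xi_0$, and let the followers obey
$$\xi_v^{(r)}=u_v+\delta_v,\qquad|\delta_v-\xi_0^{(r)}|\le l,\qquad|u_v|\le(1+\mu)l.\tag{20}$$
Each edge measures $\xi_v-\xi_w$ with error at most $\epsilon$. Define $p_v$ by $p_v^{(r)}=-u_v$ with zero initial data, and put $p_0=0$ and $x_v=\xi_v-\xi_0+p_v$. The measurement then equals $y_{vw}-p_v+p_w$.

A controller is *well posed* if this feedback loop determines $p$ causally and measurably from $y$. Every measurable sampled-data controller is well posed.

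**Theorem 4.** Consider (20) under Assumption 1.

1. Under Assumption 3 with $\bar\epsilon>0$, there is a distributed controller for which $e_v=\xi_v-\xi_0$ satisfies (5) and (6) after a finite time, from every initial state.
2. For $\epsilon,D,\mu$ as in Theorem 2, every well-posed controller has worst-case $\limsup_{t\to\infty}\|\xi(t)\|_E$ at least the right side of (12).

**Proof:** We have $x_v^{(r)}=\delta_v-\xi_0^{(r)}$ and $x_v-p_v=\xi_v-\xi_0$.

For part 1, neighbors recover $y_{vw}$ by exchanging samples of $p$. They run Stages 1–3 from zero initial data and apply $u_v=-p_v^{(r)}$. Theorem 1 gives the claim.

For part 2, the closed loop defines a rate-limited differentiator $y\mapsto p$ with margin $\mu$. Every admissible $x$ arises from (20) with $\xi_0=0$ and $\delta_v=x_v^{(r)}$, so Theorem 2 applies. ∎

**Remark 4.** The agents in [5, Section V] obey $\dot s_i=a_i+b_iu_i$ with $|\dot a_i-\dot a_0|\le l$, in the notation of that paper. Differentiating once gives (20) with $r=2$, where the new input is the slew rate of $b_iu_i$. If freedom from chattering is enforced by the slew limit $(1+\mu)l$, the optimal neighbor error is therefore $\Theta(\epsilon\ln^2D/\mu)$ in the range of Theorem 2, provided $l\tau^2D\le\epsilon$. The controller of [5] has no slew limit and, unlike ours, needs no communication.

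## VI. Examples

Both examples are analytical and take $r=2$.

### A. A directed ring

Let follower $i\ge2$ measure follower $i-1$, and let follower $1$ measure follower $n\ge3$ and the leader. Put the constant noise $\nu_{i,i-1}=\epsilon$ on the edges with $i\ge2$.

A constant noise only shifts the equilibrium of the error system in [5]. With the gains prescribed there, that differentiator reaches $p_i-p_{i-1}=x_i-x_{i-1}+\epsilon$ in finite time. Its error across the measured edge $\{n,1\}$ is then $(n-1)\epsilon$. With instantaneous relaying and $\mu=1$, Theorem 3 keeps every edge error below $C\epsilon\ln^2n$ after a finite time, and retains exactness.

### B. A platoon

On a path with $D$ followers, summing the measurements gives edge error $\epsilon$. That estimate obeys no rate limit, so vehicles cannot follow it. For $D\ge256$ and $\mu\le1$, Theorem 4 shows that vehicles with input bound $(1+\mu)l$ have worst-case spacing error at least a constant times $\epsilon\ln^2D/\mu$, even under central control. The first-order value $\log D$ is unattainable for large $D$.

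## VII. Conclusion

For $r\ge2$, $0<\mu\le1$, $D\ge256$ and sufficiently fast communication, the optimal neighbor error of rate-limited distributed differentiation, and of bounded consensus control, has order $\epsilon(\ln D)^r/\mu^{r-1}$. It depends on the graph only through its depth. The constants have not been optimized and are far apart. It remains open whether this order can be reached without a common clock, or by a finite-dimensional protocol that exchanges a single scalar.

## References

[1] A. Levant, "Robust exact differentiation via sliding mode technique," *Automatica*, 34, 1998.

[2] A. Levant, "Higher-order sliding modes, differentiation and output-feedback control," *Int. J. Control*, 76, 2003.

[3] R. Seeber and H. Haimovich, "Optimal robust exact differentiation via linear adaptive techniques," *Automatica*, 148, 2023.

[4] R. Seeber and H. Haimovich, "Deterministically optimal robust exact differentiators of arbitrary order," arXiv:2609.15564.

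[5] W. Chen, H. Du and S. Li, "Distributed finite-time differentiator for multi-agent systems under directed graph," arXiv:2402.16260.

[6] W. Chen, H. Du, S. Li and X. Yu, "Arbitrary-order distributed finite-time differentiator for multi-agent systems," arXiv:2406.07031.

[7] R. Aldana-López, D. Gómez-Gutiérrez, E. Usai and H. Haimovich, "Exact leader estimation: a new approach for distributed differentiation," *Int. J. Robust Nonlinear Control*, 2025; arXiv:2502.09529.

[8] R. Aldana-López, "Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems," arXiv:2609.12250.

[9] B. Bamieh, M. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, 57, 2012.

[10] R. Fan and N. Lynch, "Gradient clock synchronization," *Distributed Computing*, 18, 2006.

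[11] C. Lenzen, T. Locher and R. Wattenhofer, "Tight bounds for clock synchronization," *J. ACM*, 57, 2010.

[12] F. Kuhn and R. Oshman, "Gradient clock synchronization using reference broadcasts," arXiv:0905.3454.

[13] C. Lenzen, "Gradient clock synchronization with practically constant local skew," arXiv:2511.01420.

[14] R. DeVore and G. Lorentz, *Constructive Approximation*, Springer, 1993.

[15] A. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Systems & Control Letters*, 18, 1992.

[16] C. Chui, *An Introduction to Wavelets*, Academic Press, 1992, Chapter 4.

[17] R. Liptser, "A strong law of large numbers for local martingales," *Stochastics*, 3, 1980.

[18] M. Sibuya, "Generalized hypergeometric, digamma and trigamma distributions," *Ann. Inst. Statist. Math.*, 31, 1979.

[19] R. D. DeBlassie, "Higher order PDEs and symmetric stable processes," *Probab. Theory Related Fields*, 129, 2004.
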